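\documentclass[12pt,leqno]{article}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\textbf{A Short Convergence Proof for URV Refinement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stewart's URV refinement estimates the smallest singular value of a
nonsingular triangular matrix by a sequence of corner entries. Wu proved
that these entries, if kept positive, decrease to that value whenever an
associated right singular vector has a nonzero last component, and that the
approximate singular vectors converge as well if the value is also simple.
We prove Wu's theorem in full by solving the iteration: every sequence in
the theorem is expressed through one explicit nonincreasing sequence of
numbers. The same formula shows that Wu's condition is necessary when the
smallest singular value is simple.
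\end{abstract}

\section*{1. Introduction.}

The URV refinement comes from Stewart's work on subspace tracking
\cite{Stew1}, where it sharpens approximations to the smallest singular
value of a triangular matrix and to the associated singular vectors.
It starts from a real nonsingular upper triangular matrix of order $n\ge2$,
with the last row and column split off:
\begin{equation}\label{start}
  R=R^{(0)}=
  \left[\begin{array}{cc} S^{(0)} & h^{(0)}\\ 0 & e^{(0)}\end{array}\right].
\end{equation}
Orthogonal matrices $Q^{(1)},Q^{(2)},\ldots$ are then applied on the right
and on the left in turn, each annihilating the current off-diagonal block.
Thus, for $k\ge1$,
\begin{equation}\label{odd}
  R^{(2k-1)}=R^{(2k-2)}[Q^{(2k-1)}]^T=
  \left[\begin{array}{cc} S^{(2k-1)} & 0\\
        h^{(2k-1)} & e^{(2k-1)}\end{array}\right],
\end{equation}
\begin{equation}\label{even}
  R^{(2k)}=Q^{(2k)}R^{(2k-1)}=
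  \left[\begin{array}{cc} S^{(2k)} & h^{(2k)}\\
        0 & e^{(2k)}\end{array}\right].
\end{equation}
In practice the $Q^{(l)}$ are built from Givens rotations and the $S^{(l)}$
stay triangular, but we need neither fact. We write
$\sigma_1\ge\cdots\ge\sigma_n>0$ for the singular values of $R$,
$\sigma_{\min}(A)$ for the least singular value of $A$, and $\|\cdot\|$ for
the Euclidean norm.

Chandrasekaran and Ipsen \cite{ChIp} related the refinement to a QR
algorithm for singular values. Block versions were analyzed by Stewart
\cite{Stew2} and by Mathias and Stewart \cite{MaSt}. For comparison only,
we record what the latter paper gives for the limit of the corner entries.

\begin{theorem}[Mathias and Stewart]\label{thm1}
If $|e^{(0)}|<\sigma_{\min}(S^{(0)})$, then $|e^{(l)}|$ decreases to
$\sigma_n$.
\end{theorem}

The iteration can succeed without this hypothesis. For instance,
\[ R=\left[\begin{array}{cc}1&1\\0&1\end{array}\right] \]
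violates it, and yet the values
$|e^{(l)}|=1,\sqrt{1/2},\sqrt{2/5},\sqrt{5/13},\ldots$ tend to
$\sigma_2=(\sqrt5-1)/2$. Such cases are covered by a theorem of Wu
\cite{Wu}, stated below as Theorem~\ref{thm2}.

Wu's proof is the only one we know of. It rests on four lemmas: a lower
bound for the corner entries, their monotonicity, a three-case analysis of
signs, and the existence of a common limit for two sequences of singular
vector components. A further inequality, involving the gap between
$\sigma_{n-1}$ and $\sigma_n$, identifies that limit. We instead compute the
sequences exactly, in a single lemma, and read off each part of the theorem
independently of the others. Of the five steps just listed, only the
monotonicity of the corner entries remains. Nothing is assumed beyond the
existence of the singular value decomposition (SVD).

The idea behind the computation is classical: QR-type algorithms carry out
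inverse iteration implicitly (see Parlett and Poole \cite{PaPo} and Watkins
\cite{Wat}), and power iterations are solved by expanding the starting
vector in eigenvectors. The one-step relation (\ref{step}) below is also not
new. Wu uses its last component for all $l$, and the whole relation for even
$l$, and a relation between the left and right singular vectors of a
triangular matrix underlies the monotone convergence results of
\cite{ChIp}. The simplification comes from iterating the whole relation
before taking any limit.

\section*{2. Convergence Analysis.}

Fix an SVD $R=U\Sigma V^T$, with
$\Sigma=\mathrm{diag}(\sigma_1,\ldots,\sigma_n)$ and $V=[v_{ij}]$. The last
columns of $U$ and $V$ are called $u$ and $v$. Collect the right and the
left transformations in
\[ G^{(2k-1)}=Q^{(2k-1)}\cdots Q^{(3)}Q^{(1)},\qquad
   G^{(2k)}=Q^{(2k)}\cdots Q^{(4)}Q^{(2)}, \]
and let $[g^{(l)}]^T$ be the last row of $G^{(l)}$. The unit vectors
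$g^{(2k-1)}$ and $g^{(2k)}$ are the approximations to $v$ and $u$ that the
refinement produces. Their quality is measured by the cosines
\[ c^{(2k-1)}=\langle g^{(2k-1)},v\rangle,\qquad
   c^{(2k)}=\langle g^{(2k)},u\rangle. \]

\begin{theorem}[Wu]\label{thm2}
Suppose that all the $e^{(l)}$ are positive.
\begin{enumerate}
\item If $v_{nn}\ne0$, then $e^{(l)}$ tends monotonically to $\sigma_n$.
\item If $v_{nn}\ne0$ and $\sigma_{n-1}>\sigma_n$, then $c^{(l)}$ tends
      monotonically to $\mathrm{sign}(v_{nn})=\pm1$. In particular, so do
      $c^{(2k-1)}$ and $c^{(2k)}$.
\item If $c^{(2k-1)}\to1$, then $v_{nn}\ne0$.
\end{enumerate}
\end{theorem}

Let $y=(v_{n1},\ldots,v_{nn})$ be the last row of $V$, put
$D=\sigma_n\Sigma^{-1}$, and define the positive numbers
\begin{equation}\label{d}
  d_l=\|yD^l\|=
  \left(\sum_{i=1}^n v_{ni}^2\,(\sigma_n/\sigma_i)^{2l}\right)^{1/2},
  \qquad l\ge0.
\end{equation}

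\begin{lemma}\label{lem}
If all the $e^{(l)}$ are positive, then
\begin{equation}\label{closed}
  e^{(l)}=\sigma_n\,\frac{d_l}{d_{l+1}}\quad(l\ge0),\qquad
  c^{(l)}=\frac{v_{nn}}{d_{l+1}}\quad(l\ge1).
\end{equation}
\end{lemma}
\textbf{Proof.}
Put $W^{(-1)}=V$, $W^{(0)}=U$, and $W^{(l)}=Q^{(l)}W^{(l-2)}$ for $l\ge1$.
The last row $x^{(l)}$ of the orthogonal matrix $W^{(l)}$ is a unit vector.
We have $x^{(-1)}=y$, and for $l\ge1$ the last component of $x^{(l)}$ is
$c^{(l)}$.

By (\ref{start})--(\ref{even}), the matrix $W^{(l)}\Sigma[W^{(l-1)}]^T$ is
$R^{(l)}$ for even $l$ and $[R^{(l)}]^T$ for odd $l$. Either way its last
row is $(0,\ldots,0,e^{(l)})$. Multiplying this row on the right by
$W^{(l-1)}$ gives
\begin{equation}\label{step}
  x^{(l)}\Sigma=e^{(l)}x^{(l-1)},\qquad l\ge0.
\end{equation}
So the unit vector $x^{(l)}$ is a positive multiple of $x^{(l-1)}D$, and by
induction
\[ x^{(l)}=yD^{l+1}/d_{l+1},\qquad l\ge-1. \]
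The last component of this equation is the formula for $c^{(l)}$.
Substituting the equation in (\ref{step}) and using $D\Sigma=\sigma_nI$
gives $\sigma_n/d_{l+1}=e^{(l)}/d_l$. \rule{2mm}{3mm}

\medskip
\noindent\textbf{Proof of Theorem 2.}
By (\ref{d}), the sequence $d_l$ is nonincreasing. Its limit $d$ satisfies
$d\ge|v_{nn}|$, with equality if $\sigma_{n-1}>\sigma_n$.

\noindent Part 1. Here $d>0$, so $e^{(l)}=\sigma_nd_l/d_{l+1}\to\sigma_n$.
For monotonicity, the $(n,n)$ entries of (\ref{odd}) and (\ref{even}) read
$e^{(l)}=Q^{(l)}_{nn}\,e^{(l-1)}$, and $Q^{(l)}_{nn}\le1$.

\noindent Part 2. Here $d=|v_{nn}|>0$, so $c^{(l)}=v_{nn}/d_{l+1}$ tends
monotonically to $v_{nn}/|v_{nn}|$.

\noindent Part 3. If $v_{nn}=0$, then $c^{(l)}=v_{nn}/d_{l+1}=0$ for every
$l\ge1$. \rule{2mm}{3mm}

\medskip
\noindent\textbf{Note.}
As in \cite{Wu}, the positivity assumption includes $e^{(0)}$. If it is
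imposed only for $l\ge1$ and $e^{(0)}<0$, replace $R$, $V$ and $Q^{(1)}$ by
their negatives. This changes no $e^{(l)}$ or $c^{(l)}$ with $l\ge1$, so the
theorem holds from $l=1$ on, with limit $-\mathrm{sign}(v_{nn})$ in Part~2.

\medskip
The rest of this section is not needed for Theorem~\ref{thm2}. Wu
\cite[Section~3]{Wu} leaves open whether $e^{(l)}\to\sigma_n$ forces
$v_{nn}\ne0$. Formula (\ref{closed}) settles the question, since it gives
the limit in every case.

\begin{theorem}\label{thm3}
Suppose that all the $e^{(l)}$ are positive, and let $m$ be the largest
index with $v_{nm}\ne0$. Then $e^{(l)}\to\sigma_m$. Hence
$e^{(l)}\to\sigma_n$ if and only if some right singular vector for
$\sigma_n$ has a nonzero last component. When $\sigma_n$ is simple, this
means that $v_{nn}\ne0$.
\end{theorem}
\textbf{Proof.}
The numbers
\[ t_l=(\sigma_m/\sigma_n)^l\,d_l=
   \left(\sum_{i=1}^m v_{ni}^2\,(\sigma_m/\sigma_i)^{2l}\right)^{1/2} \]
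are nonincreasing and at least $|v_{nm}|>0$. By (\ref{closed}),
$e^{(l)}=\sigma_mt_l/t_{l+1}\to\sigma_m$. Now $\sigma_m=\sigma_n$ exactly
when $v_{ni}\ne0$ for some $i$ with $\sigma_i=\sigma_n$, and the columns of
$V$ with $\sigma_i=\sigma_n$ span the right singular subspace for
$\sigma_n$. \rule{2mm}{3mm}

\medskip
The hypotheses of Part~2 can also be expressed through the leading block of
$R$. The ``only if'' half of the next statement is
\cite[Theorem~3]{Wu}. The argument here gives both halves and does without
the interlacing theorem used there.

\begin{theorem}\label{thm4}
We have $\sigma_{\min}(S^{(0)})>\sigma_n$ if and only if $\sigma_n$ is
simple and $v_{nn}\ne0$.
\end{theorem}
\textbf{Proof.}
Let $N$ be the right singular subspace for $\sigma_n$, and let $H$ be the
hyperplane $z_n=0$. On unit vectors $z$, the minimum of $\|Rz\|$ is
$\sigma_n$, attained exactly when $z\in N$. On unit vectors in $H$, the
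minimum is $\sigma_{\min}(S^{(0)})$, by (\ref{start}). Thus
$\sigma_{\min}(S^{(0)})>\sigma_n$ if and only if $N\cap H=\{0\}$. As $H$ has
codimension one, this says that $N$ is the line spanned by $v$ and that
$v\notin H$. \rule{2mm}{3mm}

\medskip
Together, Theorems~\ref{thm2}--\ref{thm4} give Wu's convergence corollary
and, for simple $\sigma_n$, its converse.

\begin{corollary}
Suppose that all the $e^{(l)}$ are positive. If
$\sigma_{\min}(S^{(0)})>\sigma_n$, then $e^{(l)}\to\sigma_n$ and
$c^{(l)}\to\pm1$. Conversely, if $\sigma_n$ is simple and
$e^{(l)}\to\sigma_n$, then $\sigma_{\min}(S^{(0)})>\sigma_n$.
\end{corollary}

\noindent\textbf{Remark.}
By (\ref{d}), $0\le d_l^2-v_{nn}^2\le(\sigma_n/\sigma_{n-1})^{2l}$. Under
the hypotheses of Part~2, formula (\ref{closed}) therefore shows that
$e^{(l)}-\sigma_n$ and $1-|c^{(l)}|$ are both
$O((\sigma_n/\sigma_{n-1})^{2l})$, the familiar rate of inverse iteration.

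\section*{3. Conclusions.}

When the corner entries of the URV refinement are kept positive, they and
the cosines $c^{(l)}$ are given exactly by (\ref{closed}). All three parts
of Wu's theorem follow from this formula and the inequality
$e^{(l)}\le e^{(l-1)}$. For simple $\sigma_n$, the condition $v_{nn}\ne0$ is
necessary as well as sufficient for $e^{(l)}\to\sigma_n$. For repeated
$\sigma_n$ it depends on the SVD chosen, and for a fixed choice it need not
be necessary. Indeed, with
\[ R=\left[\begin{array}{cc}1&0\\0&1\end{array}\right],\qquad
   U=V=\left[\begin{array}{cc}0&1\\1&0\end{array}\right], \]
we have $v_{22}=0$, while $e^{(l)}=1=\sigma_2$ for all $l$. The criterion
that holds for every multiplicity is the one in Theorem~\ref{thm3}.

\end{document}
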